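# Certified Clustering of Generalized Linear Models With Connected Segments: Weak Fixed Signals Suffice in the Plane but Not in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convex clustering of generalized linear models groups units into segments that are connected in a neighbor graph of clustering features. When each of $N$ units gives one response, which assignments can be trusted? We show that the answer depends on the number of clustering features.

We assume a fixed number of large segments with fixed coefficients, no segment's law being a mixture of the others. The predictors are bounded, iid and independent of the features, and at most $N/\log^3N$ units lie near segment boundaries. For two features, on a grid or a sparse neighbor graph of sampled points, we give a polynomial-time rule for connected segments. With probability tending to one, it makes no mistake and labels every unit farther than $O(\log N/\sqrt N)$ from the other segments. The segments may have branches one unit wide, and their coefficients may be arbitrarily close. Refitting on the labeled units is asymptotically equivalent to knowing the segmentation.

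On the planar grid, the width of the unlabeled band is optimal up to a constant. On grids of dimension three or more, with a sufficiently weak signal, a rule that is reliable for all such segmentations labels only a vanishing fraction of a half-space segment, and no estimator matches the oracle uniformly. The results are asymptotic and the constants are large.

**KEYWORDS:** Confidence set; Network lasso; Oracle property; Phase transition; Segmentation

## 1. Introduction

A seller who prices personalized requests sees one outcome for each request: the client buys or does not. Purchase behavior differs across market segments, and the segments are unknown. Chu et al. (2020) addressed this problem by giving each request its own generalized linear model (GLM) and fusing the coefficients along a five-nearest-neighbor graph of two clustering features. They aimed to recover the segments and to estimate the coefficients as accurately as if the segments were given. They also raised the question of attaching confidence to the assignments.

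Fusion along a graph (Hallac, Leskovec, and Boyd 2015; Li and Sang 2019) is attractive because it allows any connected shape. Existing guarantees do not say which units of such a shape are correctly assigned. On general graphs, they bound the mean squared error (Fan and Guan 2018) or the number of misassigned units (Yu, Madrid Padilla, and Rinaldo 2021). For spatially clustered regression, Huang and Sang (2025) proved partition consistency for regions with regular boundaries and no thin bottlenecks. Confidence regions for level sets rely on smoothness (Mammen and Polonik 2013).

In this article, we ask whether connectivity can replace conditions on shape. We allow a procedure to leave units unlabeled, but require all reported labels to be simultaneously correct. We call this *certified clustering*. Under the assumptions summarized in the abstract and stated in Section 3.3, our contributions are as follows.

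First, with two clustering features, connected segments can be certified outside a band whose width is $O(\log N)$ times the spacing of the data. The differences between the coefficients are fixed but may be arbitrarily small. The GLMs refitted on the certified units have the oracle limit distribution.

Second, we show on the planar grid that the logarithmic width is necessary. We also show that certification becomes impossible if connectivity is dropped, or if each unit is joined to all units within $\log^3N$ grid steps.

Finally, on grids of dimension three or more, both certification and oracle estimation fail when the signal is weak. This holds for every procedure, even when the coefficients are known.

Section 2 reviews the work on which we build. Section 3 presents the method and its properties, and Section 4 completes the algorithm. Section 5 gives the impossibility results, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

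## 2. Review of Convex Clustering and Path Detection

Unit $i$ has clustering features $v_i$, predictors $x_i\in\mathbb R^p$ that may include an intercept, and a response $y_i$. Write $O_i=(x_i,y_i)$. The response has density

$$f_\beta(y\mid x)=\exp\{yx^T\beta-b(x^T\beta)\}$$

with respect to a fixed measure. Given a graph $G$ on the features, convex clustering minimizes

$$-\sum_i\log f_{\beta^{(i)}}(y_i\mid x_i)+\lambda\sum_{\{i,i'\}\in G}\gamma_{ii'}\|\beta^{(i)}-\beta^{(i')}\|_2 .$$

Edges between different segments shrink the fitted coefficients toward each other. Chu et al. (2020) reduce this effect by updating the weights $\gamma_{ii'}$, and they use a GLM refitted on each estimated cluster as a benchmark.

A separate literature tests whether a lattice of noisy observations contains an anomalous path. In the plane, a long path can be detected at any fixed signal strength, while in higher dimensions it can be hidden (Arias-Castro et al. 2008; Berger and Peres 2013). Chatterjee and Zeitouni (2018), following an idea of Lacoin (2010), handled an unknown starting point with a quadratic form whose kernel decays like inverse distance.

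These results concern one global test with a known null distribution. They do not classify individual units. Our block statistic is a dyadic version of the Chatterjee–Zeitouni form, with edge-length weights added for irregular graphs. Our lower bounds use the unpredictable paths of Benjamini, Pemantle, and Peres (1998) and Häggström and Mossel (1998).

## 3. The Proposed Certified Clustering

### 3.1. The Thin-Branch Problem

Consider a planar grid in which a branch of segment 2, one unit wide, runs through segment 1. In an $s\times s$ square, the branch changes a sum of scores by order $s$. The standard deviation of that sum is also of order $s$. When the signal is weak, no choice of $s$ makes a local average reveal the branch.

The branch cannot be ignored. If it crosses the domain, it contains about $\sqrt N$ units and biases a refitted GLM by the order of its standard error.

However, the branch leaves a small trace at every scale. Squared sums at different scales are only weakly correlated, so $J$ scales give a signal of order $J$ against noise of order $\sqrt J$. A bounded block is therefore enough for a test with small constant error. We then use connectivity again to turn these tests into a simultaneous guarantee.

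### 3.2. The Certified Clustering

Let $v_i\in[0,1)^2$. We regard the edges of $G$ as line segments and write $r_i$ for the length of the longest edge at $i$. Section 4 constructs, for each segment $k$, a score $h_k(O_i)$ whose mean is nearly zero in segment $k$ and positive in every other segment.

Choose an integer $J$ and a number $\tau>0$, and put

$$L=8^J,\qquad a=1/\lfloor\sqrt N/L\rfloor,\qquad M=\lceil\tau\log N\rceil,\qquad w_N=3Ma .$$

For fixed $J$ and $\tau$, we have $w_N=O(\log N/\sqrt N)$.

Divide the unit square into half-open square *blocks* of side $a$. Let $B^+$ be the square of side $3a$ concentric with a block $B$. Call $B$ *regular* if $B^+$ contains at most $L^3$ units and every edge meeting $B^+$ has length at most $a4^{-J}$.

Let $\mathcal D_j$ be the partition of $B^+$ into $9\cdot4^j$ squares of side $a2^{-j}$, and define

$$Q_{B,k}=\sum_{j=1}^J2^j\sum_{D\in\mathcal D_j}\ \sum_{\substack{i,i'\in D\\ i\ne i'}}\frac{r_ir_{i'}}{a^2}\,h_k(O_i)h_k(O_{i'}).\tag{1}$$

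A block is *$k$-flagged* if it is irregular or $Q_{B,k}>J^{3/4}$. A *chain from $B$* is a sequence of $M$ distinct blocks, starting at $B$, in which consecutive blocks share a side or a corner.

**Certification rule.** Block $B$ is certified for $k$ if, in every chain from $B$, fewer than $M/2$ blocks are $k$-flagged or lie in $B^+$. The units of $B$ receive label $k$ if $B$ is certified for $k$ and for no other segment. Otherwise they remain unlabeled.

The estimator $\hat\beta_k$ is the ordinary GLM fit to the units labeled $k$. For given scores, the decision about $B$ does not use the responses in $B$. This prevents selection bias in the refit.

### 3.3. Consistency Properties of Clustering and Parameter Estimation

Let $z_i\in\{1,\dots,K\}$ be the true labels, which may be arbitrary functions of the features. The number $K\ge2$ and the distinct coefficients $\beta_1,\dots,\beta_K$ are fixed and unknown. Let $P_k$ be the law of $O_i$ in segment $k$, and let $E_k$ be its expectation.

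**(A1)** Given the features, the $O_i$ are independent with laws $P_{z_i}$. The predictors have a common bounded distribution with $E(xx^T)$ positive definite. The function $b$ is finite on $\mathbb R$, with $b''>0$.

**(A2)** No $P_k$ is a convex combination of the other segment laws.

**(A3)** One of the following two designs is used.

- The features form a regular grid, and $G$ joins adjacent sites.
- The features are iid with a density bounded away from zero and infinity on $[0,1)^2$. The graph joins each unit to its $k_0$ nearest neighbors, with $k_0$ fixed. The Euclidean minimum spanning tree may be added to make $G$ connected.

Condition (A1) covers logistic, Poisson and unit-variance Gaussian regression. Condition (A2) always holds for $K=2$. It also holds for logistic regression with nonzero slope vectors when the support of the nonconstant predictors has an interior point. This is because the functions $\tanh(x^T\beta/2)$, for such $\beta$ distinct up to sign, are linearly independent (Sussmann 1992).

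Fix $0<c_0\le1/3$. For features in dimension $d$, let $\mathcal Z_N$ be the class of segmentations such that:

- every segment has at least $c_0N$ units;
- at most $N/\log^3N$ units lie within distance $N^{-1/d}\log^2N$ of a unit of another segment.

On the planar grid, a smooth boundary has only $O(\sqrt N\log^2N)$ such units. The class therefore allows far rougher boundaries, including $N^{1-\epsilon}$ units in thin branches.

A *piece* is a connected component of the subgraph induced by one segment. A unit is *anchored* if its piece has Euclidean diameter at least $w_N$. Let $N_k$ be the size of segment $k$, let $\hat\beta_k^{\rm or}$ be the GLM fit to that true segment, and put $I_k=E\{b''(x^T\beta_k)xx^T\}$.

**Theorem 1.** Suppose that $d=2$ and (A1)–(A3) hold, and fix $\tau>0$. There is a $J_0$, depending on the model, the design and $\tau$, such that the following hold for each fixed $J\ge J_0$. The statements are uniform over $\mathcal Z_N$ and hold up to a permutation of the labels.

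1. *No errors.* With probability tending to one, the procedure finds $K$ segments and gives no anchored unit a wrong label.
2. *Logarithmic band.* With probability tending to one, it labels every anchored unit whose distance from all other segments exceeds $w_N$.
3. *Oracle estimation.* If all units are anchored, in particular if every segment is connected, then

$$\sqrt N(\hat\beta_k-\hat\beta_k^{\rm or})\to_p0,\qquad \sqrt{N_k}(\hat\beta_k-\beta_k)\to_d\mathcal N(0,I_k^{-1}).$$

For two connected segments, the units not labeled 2 contain all of segment 1 and lie within $w_N$ of it, with probability tending to one. Thus each segment, including all its thin branches, is recovered to Hausdorff distance $O(\log N/\sqrt N)$.

## 4. The Pilot-Based Algorithm

**Step 1: pilot coefficients.** Divide the domain into squares of side $1/\lfloor\sqrt N/\log N\rfloor$. Fit the GLM in each square with at least $(\log N)^{3/2}$ units, and discard squares without a unique maximizer.

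Divide $\mathbb R^p$ into cubes of side $t_N=(\log N)^{-1/8}$. Call a cube *heavy* if the squares whose estimates fall in it contain at least $N/\log N$ units in total. Link heavy cubes whose centers are within $\sqrt{t_N}$ of each other. Take one center from each linked group, giving $\tilde\beta_1,\dots,\tilde\beta_{\hat K}$.

**Step 2: scores.** Put $\eta_{il}=x_i^T\tilde\beta_l$. For each $k$ and all $l,l'\ne k$, compute

$$\hat\Gamma_{ll'}=\frac1N\sum_i\exp\{b(\eta_{il}+\eta_{il'}-\eta_{ik})-b(\eta_{il})-b(\eta_{il'})+b(\eta_{ik})\}-1 .$$

Let $\hat\pi$ minimize $\pi^T\hat\Gamma\pi$ over probability vectors. Round the coordinates of $\hat\pi$ and of the $\tilde\beta_l$ to multiples of $L^{-4}$. With the rounded values, set

$$h_k(x,y)=\sum_{l\ne k}\hat\pi_l\left\{\frac{f_{\tilde\beta_l}(y\mid x)}{f_{\tilde\beta_k}(y\mid x)}-1\right\}.$$

The rounding is Le Cam's discretization device. It lets us reuse the data without splitting the sample.

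**Step 3: certification and refit.** Apply the rule of Section 3.2 and fit one GLM for each label.

The inner sum in (1) is a squared sum minus a sum of squares, so all the statistics take $O(KJN)$ operations. There are at most $8^M$ chains from a block. Checking them takes $O(N^{1+\tau\log8}\log N)$ operations, and $\tau$ may be arbitrarily small. The GLM fits and the minimization in Step 2 are convex problems of fixed dimension.

## 5. Limits of Certified Clustering

We now take the grid $\{1,\dots,n\}^d$, rescaled to the unit cube, with $n$ even and $N=n^d$. We assume (A1) with $K=2$, and we allow procedures to know $\beta_1$ and $\beta_2$. The signal strength is

$$\chi^2=E_1(f_{\beta_2}/f_{\beta_1}-1)^2\in(0,\infty).$$

Let $\mathcal C_N$ consist of the members of $\mathcal Z_N$ whose two segments are connected. Let $z^0$ be the half-space segmentation, in which segment 1 consists of the sites with first coordinate greater than $n/2$.

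A labeling rule is *$\alpha$-honest* over a class if

$$\limsup_N\ \sup_z\ P_z(\text{some unit receives a wrong label})\le\alpha .$$

A subset $T$ of segment 1 of $z^0$ is *uncertifiable* over the class if, for all $\alpha\in[0,1)$ and $\theta>0$, every $\alpha$-honest rule satisfies

$$\limsup_N P_{z^0}(\text{at least }\theta|T|\text{ units of }T\text{ receive label }1)\le\alpha .$$

In particular, a rule with vanishing error probability leaves almost all of $T$ unlabeled.

### 5.1. Two Clustering Features

**Theorem 2.** Let $d=2$ and $\beta_1\ne\beta_2$.

1. For some $c>0$, the first $\lfloor c\log n\rfloor$ columns of segment 1 are uncertifiable over $\mathcal C_N$.
2. All of segment 1 is uncertifiable over $\mathcal Z_N$.
3. If connectivity refers to the graph joining all sites within $\lceil\log^3N\rceil$ grid steps in the sup-norm, all of segment 1 is uncertifiable over $\mathcal C_N$.

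Part 1 shows that the width in Theorem 1 has the optimal order. It also shows that no method recovers the entire partition uniformly over $\mathcal C_N$. Parts 2 and 3 show that the guarantee comes from connectivity in a sparse graph.

### 5.2. Three or More Clustering Features

**Theorem 3.** For every $d\ge3$ there is a constant $\chi_d^2>0$ such that the following hold whenever $0<\chi^2\le\chi_d^2$.

1. All of segment 1 is uncertifiable over $\mathcal C_N$.
2. No estimator $\hat\beta$ satisfies $\sqrt N(\hat\beta-\hat\beta_1^{\rm or})\to_p0$ uniformly over $\mathcal C_N$.

## 6. Discussion

With two clustering features and a sparse graph, connectivity supports simultaneous statements about individual memberships and oracle inference for the coefficients. On grids with three or more features and a weak signal, connectivity is not enough, so such guarantees need a further restriction on shape.

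These results describe what is statistically possible. They do not establish the same properties for the penalized estimator of Chu et al. (2020). The block size $8^{J_0}$ in our proof is far too large for ordinary sample sizes, and $J_0$ depends on the unknown model. We therefore report no numerical study. Condition (A1) also excludes using the clustering features as predictors.

Practical calibration, predictors that depend on the features, and the critical signal strength for $d\ge3$ are left for future work.

## Supplementary Materials: Proofs

Throughout, $N$ is sufficiently large. In S.1–S.3, the constants $c$, $C$, $\kappa$ and $\mu$ do not depend on $J$, $N$ or the segmentation.

### S.1. Geometry of the Graph

The packing arguments in part (a) are classical (Gilbert and Pollak 1968; Miller et al. 1997).

**Lemma 1.** Assume (A3).

(a) If $B$ is regular and $D\in\mathcal D_j$ with $1\le j\le J$, then $\sum_{i\in D}(r_i/a)^2\le\kappa4^{-j}$.

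(b) For each sufficiently large fixed $J$, with probability tending to one, every chain contains at most $M/4$ irregular blocks.

*Proof.* On the grid, all blocks are regular for $J\ge2$, and (a) follows by counting sites. We turn to the sampled design.

(a) To the edge $e$ from a unit to its $q$th nearest neighbor, attach the open disk of radius $|e|/2$ centered at that unit. For fixed $q$, no point lies in more than $q$ of these disks. Indeed, take the largest disk containing the point. The centers of the other such disks are strictly closer to its center than its $q$th neighbor is.

To a spanning-tree edge $e$, attach the disk of radius $|e|/6$ at its midpoint. These disks are disjoint. To see this, let $e'$ be another tree edge with $|e'|\le|e|$. Let $v$ be the endpoint of $e$ that is separated from $e'$ when $e$ is deleted. By minimality, both endpoints of $e'$ are at distance at least $|e|$ from $v$. The midpoint of $e'$ is then at least $\sqrt3|e|/2$ from $v$, and hence more than $|e|/3$ from the midpoint of $e$.

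The attached disks thus cover no point more than $k_0^2+1$ times. Let $s=a2^{-j}$. Edges with an endpoint in $D$ have length at most $s$, so their disks lie in a square of side $4s$. Comparing areas gives $\sum|e|^2\le Cs^2$ over these edges. Finally, $\sum_{i\in D}r_i^2\le2\sum|e|^2$.

(b) Put $s_0=a4^{-J}$, and divide the domain into cells of side $s_0/4$. Each cell has expected count at least $c4^J$.

The open disk having an edge as its diameter contains fewer than $k_0$ units. Suppose that an edge longer than $s_0$ meets $B^+$. Then this disk contains a disk of radius $s_0/2$, centered on the edge within $s_0/2$ of $B^+$. The smaller disk contains the cell in which its center lies.

Let $B^{++}$ be the square of side $5a$ concentric with $B$. An irregular block is therefore of one of two types. Either $B^{++}$ contains a cell with fewer than $k_0$ units, or $B^+$ contains more than $L^3$ units.

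Sort the blocks by type and by their coordinates modulo 5. A chain with more than $M/4$ irregular blocks contains $q=\lceil M/200\rceil$ blocks of one type whose squares $B^{++}$ are disjoint. For given blocks, the binomial Chernoff bound applied to the total count shows that the two types have probabilities at most

$$(400\cdot16^J)^q\exp(-cq4^J)\qquad\text{and}\qquad\exp(-qL^3).$$

The first factor counts the choices of cells. The second bound uses that the expected total count is at most $CqL^2$. There are at most $N8^M2^M$ choices of a chain and a subset. For large $J$, the union bound tends to zero. ∎

From now on we condition on features satisfying (b). Since the density is bounded, we may also assume that no set of diameter $w_N$ contains $c_0N$ units. All units of a connected segment are then anchored. Neither condition involves the segmentation.

### S.2. The Pilot

**Lemma 2.** There is a $\mu>0$ with the following property. For each sufficiently large $J$, there are finite nonrandom sets $\mathcal H_k$, not depending on $N$, whose members satisfy

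$$|E_kh|\le CL^{-4},\qquad E_lh-E_kh\ge\mu\quad(l\ne k),\qquad \max_lE_lh^2\le C.\tag{2}$$

Uniformly over $\mathcal Z_N$, with probability tending to one, $\hat K=K$ and, after relabeling, $h_k\in\mathcal H_k$ for all $k$.

*Proof.* Consider a pilot square with $q\ge(\log N)^{3/2}$ units, all from segment $k$. Except with probability $Ce^{-cq}$, the negative Hessian of its log-likelihood has all eigenvalues at least $c_1q$ on the unit ball around $\beta_k$.

By Bernstein's inequality, the gradient at $\beta_k$ has norm less than $c_1qt_N/2$, except with probability $Ce^{-cqt_N^2}$. Concavity then gives a unique maximizer within $t_N$ of $\beta_k$. Since $qt_N^2\ge(\log N)^{5/4}$, this holds for all such squares with probability tending to one.

Squares that are too small hold at most $N/\sqrt{\log N}$ units. Squares containing more than one label hold at most $N/\log^3N$ units. Hence the center of every heavy cube is within $(1+\sqrt p)t_N$ of some $\beta_k$.

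Conversely, at least $c_0N/2$ units of segment $k$ lie in squares whose estimates fall in at most $3^p$ cubes near $\beta_k$. One of those cubes is heavy. Thus $\hat K=K$ and the pilot is consistent.

It follows that $\hat\Gamma\to_p\Gamma$, where

$$\Gamma_{ll'}=E_k\{(f_{\beta_l}/f_{\beta_k}-1)(f_{\beta_{l'}}/f_{\beta_k}-1)\}.$$

The quantity $\pi^T\Gamma\pi$ is the chi-squared divergence of $\sum_l\pi_lP_l$ from $P_k$. By (A2), its minimum over $\pi$ and $k$ is a positive number, which we call $2\mu$. Optimality of the unrounded $\hat\pi$ gives

$$(\hat\Gamma\hat\pi)_l\ge\hat\pi^T\hat\Gamma\hat\pi\ge2\mu-o_p(1)\qquad(l\ne k).$$

At the true coefficients, the score with weights $\pi$ has mean zero under $P_k$ and mean $(\Gamma\pi)_l$ under $P_l$. By (A1), its first two moments are smooth in the coefficients and weights.

With probability tending to one, the rounded coefficients are within $CL^{-4}$ of the truth. Rounding changes $\hat\pi$ by at most $CL^{-4}$. This proves (2) for large $J$. Only finitely many rounded values lie in these ranges. ∎

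### S.3. The Block Test

**Lemma 3.** Fix $h\in\mathcal H_k$ and a regular block $B$. For large $J$, the following hold with $\varepsilon_J=CJ^{-1/2}$.

(a) If all units in $B^+$ belong to segment $k$, then $P(Q_{B,k}>J^{3/4})\le\varepsilon_J$.

(b) Suppose that a path of $G$ with no vertex in segment $k$ meets $B$ and is not contained in $B^+$. Then $P(Q_{B,k}\le J^{3/4})\le\varepsilon_J$, whatever the other labels are.

*Proof.* For $i\in B^+$, put $u_i=r_i/a$, $\xi_i=h(O_i)-E_kh$ and $\zeta_i=E\xi_i$. Then $u_i\le4^{-J}$. Also $\zeta_i=0$ in segment $k$, and $\mu\le\zeta_i\le C$ elsewhere.

Let $u_D$ be the vector $u$ with the coordinates outside $D$ set to zero. Define

$$\bar A=\sum_{j=1}^J2^j\sum_{D\in\mathcal D_j}u_Du_D^T,$$

and let $A$ be $\bar A$ with its diagonal set to zero. If $j$ is the finest level at which $i$ and $i'$ share a square, then $A_{ii'}\le2^{j+1}u_iu_{i'}$. Lemma 1(a) therefore gives

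$$\|\bar A\|_{\rm op}\le\sum_j2^j\kappa4^{-j}\le\kappa,\qquad \|A\|_F^2\le\sum_j4^{j+1}\cdot9\cdot4^j(\kappa4^{-j})^2=36\kappa^2J .$$

Put $Q^0=\xi^TA\xi$. The entries of $A$ are nonnegative, and their sum is at most $\kappa L^3$. By (2),

$$E|Q_{B,k}-Q^0|\le C/L.\tag{3}$$

Write $t_D=\sum_{i\in D}u_i\zeta_i$ and

$$V=\zeta^T\bar A\zeta=\sum_j2^j\sum_{D\in\mathcal D_j}t_D^2 .$$

Since $\zeta\ge0$ and $\bar A$ is positive semidefinite, $\|A\zeta\|^2\le\|\bar A\zeta\|^2\le\kappa V$. Independence and the zero diagonal of $A$ give

$$EQ^0=\zeta^TA\zeta,\qquad \operatorname{var}(Q^0)\le C(\|A\|_F^2+\|A\zeta\|^2)\le C(J+V).\tag{4}$$

In case (a), $\zeta=0$. The claim follows from (3), (4) and the inequalities of Markov and Chebyshev.

In case (b), we first bound $V$ from below. We may take the path to be simple. Fix $j$ and put $s=a2^{-j}$. The polygonal path contains points whose sup-norm distances from $B$ are $s,3s,\dots,a-s$. Around each of these $2^{j-1}$ points, take the open square window of side $s$. The windows lie in $B^+$. Each meets at most four members of $\mathcal D_j$, and no member meets two windows.

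From the center of a window, follow the path until it first reaches sup-norm distance $s/4$ from that center. The edges involved have total length at least $s/4$. Each has length at most $a4^{-J}\le s/8$, so its endpoints lie in the window.

Assign each edge to its initial vertex. Then $\sum r_i\ge s/4$ over the path vertices in the window. One of the four squares therefore has $t_D\ge\mu2^{-j}/16$. Summing over windows and levels gives

$$V\ge\sum_{j=1}^J2^j\,2^{j-1}(\mu2^{-j}/16)^2=\mu^2J/512 .$$

Removing the diagonal changes the mean little, since

$$V-\zeta^TA\zeta\le2^{J+1}\sum_iu_i^2\zeta_i^2\le C2^{-J}\sum_{D\in\mathcal D_1}t_D\le C2^{-J}\sqrt V .$$

For large $J$, it follows that $EQ^0\ge V/2\ge4J^{3/4}$. By (3) and (4),

$$P(Q_{B,k}\le J^{3/4})\le C(J+V)/V^2+C/L\le C/J.\qquad∎$$

### S.4. Proof of Theorem 1

By Lemma 2 and a finite union bound, it suffices to treat fixed scores $h_k\in\mathcal H_k$. Among any $q$ blocks, at least $q/9$ have the same coordinates modulo 3. Their squares $B^+$ are disjoint, so their flags are independent. We use the usual path-counting argument of percolation theory (Grimmett 1999).

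Choose $J_0$ so that Lemmas 1–3 apply and $16\varepsilon_J^{1/45}\le e^{-3/\tau}$ for all $J\ge J_0$.

*Part 1.* Let $i\in B$ be anchored, with $z_i\ne k$. A path within its piece reaches Euclidean distance at least $w_N/2$ from $v_i$, and hence sup-norm distance greater than $Ma$. The blocks met by this path contain a chain from $B$. Fix one such chain. Lemma 3(b) applies to each of its regular blocks.

If $B$ is certified for $k$, more than $M/2$ blocks of this chain are not $k$-flagged, and all of those are regular. This has probability at most $2^M\varepsilon_J^{M/18}\le N^{-3}$. Summing over $i$ and $k$ shows that, with probability tending to one, no block containing an anchored unit is certified for a segment other than that unit's own.

*Part 2.* Let $i\in B$ have label $k$ and distance greater than $w_N$ from all other segments. For every block $B'$ of a chain from $B$, the square $B'^+$ lies within distance $\sqrt2(M+1)a\le w_N$ of $v_i$. So Lemma 3(a) applies whenever $B'$ is regular.

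If $B$ is not certified for $k$, Lemma 1(b) gives a chain with at least $M/2-M/4-9\ge M/5$ regular flagged blocks. This has probability at most

$$8^M2^M\varepsilon_J^{M/45}\le N^{-3}.$$

Sum over $i$. If $i$ is anchored, the proof of Part 1 excludes certification for any other segment, so $i$ receives label $k$.

*Part 3.* Put $\psi_i(\beta)=x_i\{y_i-b'(x_i^T\beta)\}$ and

$$\Psi_B=\sum_{i\in B,\ z_i=k}\psi_i(\beta_k).$$

Let $n_B$ be the number of terms, and let $\delta_B$ indicate that $B$ receives label $k$. Let $\mathcal B$ consist of the blocks containing a unit of segment $k$ within $w_N$ of another segment. Since $w_N+\sqrt2a\le N^{-1/2}\log^2N$, we have $\sum_{B\in\mathcal B}n_B\le N/\log^3N$.

On the events of Parts 1 and 2, the gradients of the oracle and refitted log-likelihoods at $\beta_k$ differ by

$$\Delta_N=\sum_{B\in\mathcal B}(1-\delta_B)\Psi_B .$$

The variable $\delta_B$ uses only observations outside $B$ and within $M$ blocks of it. It is therefore independent of $\Psi_B$. Each summand has mean zero and second moment at most $Cn_B$. Summands more than $2M$ blocks apart are independent. Hence

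$$E\|\Delta_N\|^2\le C(4M+1)^2\sum_{B\in\mathcal B}n_B=O(N/\log N).$$

The Hessians do not involve the responses. On compact sets, they differ by $O(N/\log^3N)$. Thus the increments of both log-likelihoods from $\beta_k$ to $\beta_k+u/\sqrt{N_k}$ equal

$$u^TZ_N-\tfrac12u^TI_ku+o_p(1),\qquad Z_N=N_k^{-1/2}\sum_{z_i=k}\psi_i(\beta_k).$$

Concave functions with this pointwise expansion and $Z_N=O_p(1)$ have maximizers $I_k^{-1}Z_N+o_p(1)$ (Hjort and Pollard 1993). Finally, $Z_N\to_d\mathcal N(0,I_k)$. All the bounds are uniform over $\mathcal Z_N$. ∎

### S.5. A Criterion for Uncertifiability

Write $P_0=P_{z^0}$, with expectation $E_0$. For a random subset $S$ of segment 1, let

$$\mathcal L(S)=E_S\prod_{i\in S}\frac{f_{\beta_2}(y_i\mid x_i)}{f_{\beta_1}(y_i\mid x_i)},$$

where the expectation is over $S$ only. This is the likelihood ratio obtained by moving $S$ to segment 2. If $S'$ is an independent copy of $S$, then

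$$E_0\mathcal L(S)=1,\qquad E_0\mathcal L(S)^2=E(1+\chi^2)^{|S\cap S'|}.\tag{5}$$

**Lemma 4.** Let $\Lambda_1,\dots,\Lambda_m$ be disjoint subsets of segment 1 of equal size, called *lanes*, with $m\to\infty$. For each $v\in\Lambda_j$, let $S_v$ be a random set with $v\in S_v\subset\Lambda_j$. Suppose that moving any collection of these sets to segment 2, at most one from each lane, gives a member of the class. Put $\mathcal L_v=\mathcal L(S_v)$. If

$$\max_vE_0\mathcal L_v^2\le m^{1/4},\qquad \max_vP_0(\mathcal L_v<m^{-1/8})\to0,\tag{6}$$

then $T=\bigcup_j\Lambda_j$ is uncertifiable over the class.

*Proof.* Define a prior by activating each lane independently with probability $\rho=m^{-3/4}$. An active lane chooses a uniform target $v$ and moves $S_v$ to segment 2.

Let $\bar{\mathcal L}_j$ be the average of $\mathcal L_v$ over $\Lambda_j$. The marginal likelihood ratio is $\prod_j(1-\rho+\rho\bar{\mathcal L}_j)$. Its second moment is at most $(1+\rho^2m^{1/4})^m\to1$. The marginal law of the data is therefore within $o(1)$ of $P_0$ in total variation.

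Let $\mathcal R$ be the set labeled 1. Given the data, the lanes are independent. Lane $j$ is active with its target in $\mathcal R$ with probability

$$q_j=\frac{\rho\,|\Lambda_j|^{-1}\sum_{v\in\Lambda_j\cap\mathcal R}\mathcal L_v}{1-\rho+\rho\bar{\mathcal L}_j}.$$

Any such target is a labeling error.

By (6) and Markov's inequality, two events have $P_0$-probability tending to one. First, $\rho\bar{\mathcal L}_j\le1$ for all $j$. Second, at most $\theta|T|/2$ sites have $\mathcal L_v<m^{-1/8}$. On these events, $|\mathcal R\cap T|\ge\theta|T|$ implies

$$\sum_jq_j\ge\theta m^{1/8}/4 .$$

The posterior probability of an error is then at least $1-\exp(-\theta m^{1/8}/4)$. The prior-averaged error probability is thus at least $P_0(|\mathcal R\cap T|\ge\theta|T|)-o(1)$. Honesty bounds it by $\alpha+o(1)$. ∎

### S.6. Random Branches

We use a folded version of the construction of Häggström and Mossel (1998). Fix an integer $W$ and summable weights $\lambda_j\ge0$. Let the $U_{j,q}$ be independent and uniform on $[-1,1]^{d-1}$, and independent of $X_0\in\mathbb R^{d-1}$. Define

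$$X_t=X_0+\sum_{s=0}^{t-1}\sum_{j\ge0}\lambda_jU_{j,\lfloor s/2^j\rfloor},\qquad \omega_t=\lfloor\operatorname{dist}(X_t,2W\mathbb Z)\rfloor,$$

where the last operation is coordinatewise. Then $\omega_t\in\{0,\dots,W\}^{d-1}$. If $\sum_j\lambda_j\le R$ for an integer $R$, the steps of $\omega$ have sup-norm at most $R$.

For an independent copy $\omega'$, let $F_t$ be the event $\|\omega_t-\omega_t'\|_\infty\le2$. Put

$$j(u)=\lfloor\log_2(u+1)\rfloor-1,\qquad g(u)=C_d\{(u\lambda_{j(u)})^{-1}+W^{-1}\}^{d-1}.$$

**Lemma 5.** For a suitable constant $C_d$, the following hold.

(a) $P(F_t)\le g(t)$ for $t\ge1$. If $X_0$ is uniform on a cube of side $s\le2W$, then also $P(F_t)\le C_ds^{-(d-1)}$ for $t\ge0$.

(b) If $\vartheta\ge0$ and $\vartheta\sum_{u=1}^{t_*}g(u)\le1/2$, then for every $\mathcal I\subset\{0,\dots,t_*\}$,

$$E\prod_{t\in\mathcal I}(1+\vartheta1_{F_t})\le1+2\vartheta\sum_{t\in\mathcal I}P(F_t).$$

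*Proof.* The real numbers whose folded and rounded value is within 2 of a given integer form a $2W$-periodic set. It has measure at most 10 per period. A uniform variable on an interval of length $s$ falls in this set with probability at most $10\{s^{-1}+(2W)^{-1}\}$. Conditioning on everything except $X_0$ proves the second bound in (a).

The integers $t,\dots,t+u-1$ contain a full dyadic interval of length $2^{j(u)}>u/4$. The variable $U$ attached to that interval does not enter $X_0,\dots,X_t$. It adds to each coordinate of $X_{t+u}$ an independent uniform variable on an interval of length at least $u\lambda_{j(u)}/2$.

Conditioning on all other variables shows that, given both paths up to time $t$, the event $F_{t+u}$ has probability at most $g(u)$. This proves the first bound in (a).

For (b), expand the product and apply this conditional bound successively. The terms with $q\ge1$ factors sum to at most $\vartheta2^{-(q-1)}\sum_{t\in\mathcal I}P(F_t)$. Sum over $q$. ∎

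### S.7. Proof of Theorem 2

Each construction below moves $O(n\log n)$ sites, so the resulting segmentations belong to $\mathcal Z_N$.

*Part 1.* Put $s=\lfloor c\log n\rfloor$. Let $\Lambda_j$ be the first $s$ sites of segment 1 in row $j$, so that $m=n$. Take $S_v=\Lambda_j$. Both segments remain connected.

By (5), $E_0\mathcal L_v^2=(1+\chi^2)^s$. Also $s^{-1}\log\mathcal L_v$ converges in probability to the finite constant $E_1\log(f_{\beta_2}/f_{\beta_1})$. Thus (6) holds for small $c$, and Lemma 4 applies.

*Part 2.* Take the rows of segment 1 as lanes, and let $S_v=\{v\}$. Then $\mathcal L_v$ has a fixed distribution on $(0,\infty)$ with finite variance. So (6) holds.

*Part 3.* Put $R=\lceil\log^3N\rceil$ and $W=\lfloor n/\log n\rfloor$. Take as lanes $m\sim\log n$ bands of $W+1$ rows, covering all but $o(N)$ sites of segment 1. Let $\lambda_j=R/(1+\log_2n)$ for $j\le\log_2n$, and $\lambda_j=0$ otherwise.

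For $v$ in column $\ell$, let $X_0$ be its row within the lane, and put

$$S_v=\{(\ell-tR,\omega_t):t\ge0,\ \ell-tR>n/2\}.$$

This set is connected to segment 2 in the enlarged graph. Segment 1 remains connected, because each lane loses at most one site in each column. Moreover,

$$\sum_{u\le n/R}g(u)\le C\log^2n/R\to0 .$$

By (5) and Lemma 5 with $\vartheta=\chi^2$, the variable $\mathcal L(S_v\setminus\{v\})$ tends to 1 in mean square, uniformly in $v$. The variable $\mathcal L_v$ is its product with the independent likelihood ratio at $v$. Hence (6) holds. ∎

### S.8. Proof of Theorem 3

A *layer* is the set of sites with a given first coordinate. Take $W=\lceil n^{d/(2d-2)}\rceil$, so that $W=o(n)$ and $W^{d-1}\asymp n^{d/2}$.

Pack segment 1 with lanes that run through all its layers and have cross-sections congruent to $\{0,\dots,W\}^{d-1}$. Surround each lane by walls one site thick. The number of lanes is $m\asymp n^{d/2-1}$, and they cover all but $o(N)$ sites of segment 1.

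Let $\lambda_j$ be proportional to $2^{-j/4}$, with sum one. Since $d\ge3$,

$$g(u)\le C\{u^{-3/2}+W^{-(d-1)}\},\qquad \sum_{u\le n}g(u)\le G_d$$

for a constant $G_d$. Choose $\chi_d^2$ so that $\vartheta=(1+\chi^2)^d-1\le1/(2G_d)$ whenever $\chi^2\le\chi_d^2$.

A *branch* $\gamma$ starting in layer $\ell$ occupies, in each layer $\ell-t>n/2$ with $t\ge0$, a shortest lattice path from $\omega_t$ to $\omega_{t+1}$. It is connected and is attached to segment 2. In each layer it has at most $d$ sites, all vertices of one unit cube. Two independent branches can meet in layer $\ell-t$ only on $F_t$. By (5) and Lemma 5,

$$E_0\mathcal L(\gamma)^2\le1+2\vartheta\sum_{t<n}P(F_t).\tag{7}$$

*Part 1.* Put $s=\lfloor\log\log n\rfloor$. For a lane site $v$ in layer $\ell$, let $H$ be a $(d-1)$-dimensional lattice cube of side length $s$ that contains $v$ and lies in the same lane and layer. Start a branch $\gamma$ in layer $\ell-1$, with $X_0$ uniform on the real cube spanned by $H$. The branch is empty if $\ell=n/2+1$. Put $S_v=H\cup\gamma$.

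We check that the resulting segmentations lie in $\mathcal C_N$. Segment 2 is connected by construction. The walls form a connected set because $d-1\ge2$. In any layer of a lane, the removed sites form either a full cube or a subset of a unit cube. Every remaining site can therefore reach a wall along a coordinate line, so segment 1 is connected. Only $O(mn)=O(\sqrt N)$ sites are moved, so the conditions of $\mathcal Z_N$ hold.

By Lemma 5(a),

$$\sum_{t<n}P(F_t)\le C(s+1)s^{-2}+\sum_{s<t<n}g(t)\le C(s^{-1/2}+n^{1-d/2})\to0 .$$

By (7), $\mathcal L(\gamma)\to1$ in mean square, uniformly in $v$.

Now $\mathcal L_v=\mathcal L(H)\mathcal L(\gamma)$, and the two factors are independent. Since $|H|=o(\log n)$, we have $E_0\mathcal L(H)^2=n^{o(1)}$ and $E_0|\log\mathcal L(H)|=o(\log n)$. As $m\ge c\sqrt n$, condition (6) follows. Lemma 4 proves Part 1.

*Part 2.* Start an independent branch from layer $n$ in every lane, with $X_0$ uniform on $[0,2W)^{d-1}$. Let $S$ be their union, and let $z^S$ be the resulting segmentation. As above, $z^S\in\mathcal C_N$, and $|S|\asymp\sqrt N$. By (7) and Lemma 5(a),

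$$E_0\mathcal L(S)^2\le\{1+CnW^{-(d-1)}\}^m=O(1).$$

By the Cauchy–Schwarz inequality, events with vanishing $P_0$-probability also have vanishing probability under this mixture.

Suppose that $\hat\beta$ matches the oracle uniformly. Let $\bar\beta$ and $\bar\beta^S$ be the oracle fits for segment 1 of $z^0$ and $z^S$. Then $\sqrt N(\hat\beta-\bar\beta)\to_p0$ under $P_0$, and hence under the mixture. Uniformity also gives $\sqrt N(\hat\beta-\bar\beta^S)\to_p0$ under the joint law of $S$ and the data. Therefore

$$\sqrt N(\bar\beta-\bar\beta^S)\to_p0.\tag{8}$$

Let $\Psi(\beta)=\sum_{z_i^0=1}\psi_i(\beta)$, so that $\Psi(\bar\beta)=0$. Since $\bar\beta^S\to_p\beta_1$,

$$\Psi(\bar\beta^S)=\sum_{i\in S}\psi_i(\bar\beta^S)=|S|\{\Delta+o_p(1)\},\qquad \Delta=E[x\{b'(x^T\beta_2)-b'(x^T\beta_1)\}].$$

Strict monotonicity of $b'$ and (A1) give $(\beta_2-\beta_1)^T\Delta>0$, so $\Delta\ne0$.

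Near $\beta_1$, the function $\Psi$ is Lipschitz with constant $CN$. Thus (8) implies $\Psi(\bar\beta^S)=o_p(\sqrt N)$, which contradicts $|S|\asymp\sqrt N$. ∎
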